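\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\band}{\operatorname{band}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Fast Preconditioning for Stabilized Crank--Nicolson Convection--Diffusion Control with Arbitrary Active Sets and Vanishing Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a preconditioner for the all-at-once systems of time-dependent convection--diffusion control in which either the control or the observation carries an arbitrary non-negative weight in space and time. This covers moving control regions, Neumann boundary control, limited observation, and the Newton systems for nodal control constraints or penalized state constraints. The preconditioned eigenvalues are bounded independently of the weight, the mesh-size $h$, the regularization parameter, and the diffusion coefficient $\epsilon\in[0,1]$, so the mesh P\'eclet number may be infinite. We assume a steady, divergence-free Lipschitz wind tangent to the Neumann boundary, linear or multilinear elements on a quasi-uniform mesh with a stabilization of the full gradient, and Crank--Nicolson steps of size $\tau\simeq h^2/(h+\epsilon)$. For $N$ unknowns in two or three space dimensions, one application costs $N\log^{\mathcal O(1)}N$ operations in exact arithmetic. The same bound holds for the construction in the case of enclosed flows on Cartesian grids with Dirichlet conditions and, using fast matrix multiplication, on general two-dimensional meshes. On general three-dimensional meshes our bound for the construction has an additional factor $\tau^{-1/3}$. The analysis shows that the discrete adjoint is localized in thin tubes along the flow, whatever the weight, and that the stabilization leaves few slowly decaying modes in each tube.
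\end{abstract}

\section{Introduction}

Preconditioned all-at-once methods are well understood for time-dependent optimal control problems in which the state is controlled and observed everywhere. The matching strategy \cite{PSW} then approximates the Schur complement by one forward and one backward sweep of a shifted equation. Leveque and Pearson \cite{LP} developed this approach for stabilized convection--diffusion control with Crank--Nicolson time-stepping. They proved that the preconditioned Schur complement has its eigenvalues in $[\frac12,1]$ for every mesh-size $h$, regularization parameter $\beta$, and diffusion coefficient $\epsilon$. Boundary control, and constraints on the control or the state, were left for future work.

These problems share one difficulty. The Schur complement has the form
\begin{equation}\label{H}
H=\Lambda^\top\Lambda+D,
\end{equation}
up to spectral equivalence, where $\Lambda$ is a space--time convection--diffusion matrix and $D$ is a non-negative diagonal matrix about which nothing is known in advance. For instance, $D$ may vanish on an irregular active set and be of order $1/\beta$ elsewhere.

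For such weights, the matching strategy keeps its lower eigenvalue bound but the known upper bounds depend on the data \cite{PST}. The estimates for the operator preconditioners of \cite{SU}, and the recent ones of \cite{HH}, depend on $\beta$. The multigrid method of \cite{DS} requires a coarsest grid that is fine relative to $\beta$. The block preconditioners of \cite{MNN,BSZ} are robust for limited observation, but one of their blocks is itself an operator of type \eqref{H}, which remains to be inverted.

Dominant convection adds a second obstacle. Multilevel methods for rough coefficients \cite{MP,Owh,HHLZ} rely on elliptic smoothing, which leaves only a few important modes per cell on each scale. When $\epsilon\ll h$, a second-order scheme is neither diffusive on the grid scale nor monotone, and its dispersion is stronger than its dissipation. To our knowledge, no solver of nearly linear cost for \eqref{H} has been established in this regime.

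We give such a solver. Let $N$ be the number of space--time nodes and $n_t$ the number of time steps, and let $\Ot$ hide a fixed power of $\log N$. Under Assumptions \ref{as1} and \ref{as2}, MINRES \cite{PS} with our preconditioner converges at a rate independent of $h$, $\beta$, $\epsilon\in[0,1]$, and the weight. The costs are as follows (Theorem \ref{main}).
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Setting & Iteration & Construction & Matrix products\\ \hline
Cartesian case of Section \ref{s21}, $d=2,3$ & $\Ot(N)$ & $\Ot(N)$ & classical\\
General mesh, $d=2$ & $\Ot(N)$ & $\Ot(N)$ & fast\\
General mesh, $d=3$ & $\Ot(N)$ & $\Ot(Nn_t^{1/3})$ & fast\\ \hline
\end{tabular}
\end{center}
There are three main restrictions. The stabilization must act on the whole gradient, whereas that of \cite{LP} acts on the streamline derivative. The time step must satisfy $\tau\simeq h^2/(h+\epsilon)$, which is the usual choice $\tau\simeq h$ when convection dominates. Finally, only one of the control and the observation may be limited.

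The algorithm is a penalized variant of the hierarchical elimination of \cite{Owh}, with coarse variables selected algebraically, in the spirit of \cite{HHLZ,HY}. Our main contribution consists of two estimates that make such an elimination fast in the hyperbolic limit. The first localizes the resolvent of $H$ in tubes that follow the flow, uniformly in $D$. It uses the Combes--Thomas argument \cite{CT}, and is related to the weighted estimates for forward problems in \cite{JNP,BGL}. The second bounds the number of slowly decaying modes in a tube. It combines Nash's method \cite{Nash} with a trace argument of the kind used for attractor dimensions \cite{CFT}. Our bound grows polynomially with the length of the tube, but slowly enough that we can afford dense linear algebra on each tube.

In Section \ref{s2} we state the problem and the spatial discretization. In Section \ref{s3} we describe the Crank--Nicolson systems and derive energy estimates. Section \ref{s4} contains the two estimates just mentioned and the construction of the preconditioner. Its cost is determined in Section \ref{s5}.

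\section{Problem Formulation}\label{s2}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, have boundary $\partial\Omega=\partial\Omega_D\cup\partial\Omega_N$. Our model problem is to minimize
\[
\frac12\int_0^{t_f}\!\!\int_\Omega\chi_o|y-\widehat y|^2+\frac\beta2\int_0^{t_f}\!\!\int_\Omega|u|^2+\frac\beta2\int_0^{t_f}\!\!\int_{\partial\Omega_N}|u_N|^2
\]
subject to
\[
\frac{\partial y}{\partial t}-\epsilon\nabla^2y+\bw\cdot\nabla y=\chi_cu+f\ \text{ in }\Omega,\qquad
\epsilon\frac{\partial y}{\partial n}=\chi_Nu_N\ \text{ on }\partial\Omega_N,
\]
with given initial and Dirichlet data, and possibly with pointwise bounds. Here $\chi_o,\chi_c,\chi_N$ are indicator functions of subsets of space--time. Our results concern the discretized systems, which remain meaningful for $\epsilon=0$.

\subsection{Discretization matrices and stabilization}\label{s21}

We use continuous $\mathbf P_1$ elements on simplices or $\mathbf Q_1$ elements on parallelepipeds. The vertices are $x_a$, and the nodal basis function $\psi_a$ has support $\Omega_a$. A finite element function $v$ is identified with its nodal vector, whose Euclidean norm is $|v|$. We use the scaled seminorms
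\[
|v|_1^2=h^{2-d}\|\nabla v\|_{L^2(\Omega)}^2,\qquad
|v|_2^2=h^{-d}\sum_a\min_{g\ \mathrm{affine}}\|v-g\|^2_{L^2(\Omega_a)},
\]
where the sum includes the boundary vertices.

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(a)] $\Omega$ is a bounded Lipschitz polygon or polyhedron. The mesh is conforming, shape-regular, and quasi-uniform of size $h\le1$, and it resolves $\partial\Omega_D$.
\item[(b)] The wind $\bw$ is independent of time, bounded and Lipschitz on $\mathbb R^d$, and divergence-free in $\Omega$. It satisfies $\bw\cdot\mathbf n=0$ on $\partial\Omega_N$.
\item[(c)] The stabilization $s$ is a symmetric bilinear form with $s(v,v)\simeq h^{d-1}|v|_2^2$ for every finite element function $v$. Moreover $s(\psi_a,\psi_b)=0$ unless $|x_a-x_b|\lesssim h$.
\item[(d)] We have $0\le\epsilon\le1$, and the time step $\tau=t_f/n_t$ satisfies $\tau\simeq h^2/(h+\epsilon)$.
\end{enumerate}
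\end{assumption}

Throughout, constants in $\lesssim$, $\simeq$, and $\mathcal O$ depend only on $\Omega$, $t_f$, and the constants in Assumptions \ref{as1} and \ref{as2}.

An example for (c) is local projection on overlapping patches (cf.\ \cite{Kno}),
\begin{equation}\label{lps}
s(y,v)=\delta h\sum_a\int_{\Omega_a}(\nabla y-\pi_a\nabla y)\cdot(\nabla v-\pi_a\nabla v),
\end{equation}
where $\pi_a$ is the mean over $\Omega_a$ and $\delta>0$ is fixed. For $\mathbf P_1$ elements, the gradient jump penalty of \cite{BH} is another. Every form satisfying (c) vanishes if one of its arguments is affine.

We speak of the \emph{Cartesian case} if, in addition, $\Omega$ is a box divided into cubes of side $h$, $\partial\Omega_D=\partial\Omega$, $\bw\cdot\mathbf n=0$ on $\partial\Omega$, and $s$ is given by \eqref{lps}. This includes the domain, grid, and recirculating wind tested in \cite{LP}.

We work with the scaled matrices
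\begin{align*}
\sM_{ab}&=h^{-d}(\psi_b,\psi_a),\qquad \sN_{ab}=\tau h^{-d}(\bw\cdot\nabla\psi_b,\psi_a),\\
\sL_{ab}&=\sN_{ab}+\tau h^{-d}\big[\epsilon(\nabla\psi_b,\nabla\psi_a)+s(\psi_b,\psi_a)\big],
\end{align*}
indexed by the non-Dirichlet vertices. When we expand a row as a sum over $b$, we include the Dirichlet vertices, at which our vectors are zero. With this convention the rows of $\sL$ annihilate constants.

These matrices have $\mathcal O(1)$ entries of size $\mathcal O(1)$ in each row. Moreover $\sM\simeq I$, and $\sN$ is skew-symmetric by (b). Set $\nu=\epsilon\tau/h^2$, so that (d) reads $\nu+\tau/h\simeq1$. Since $|v|_2\lesssim|v|_1\lesssim|v|$, we obtain
\begin{equation}\label{diss}
v^\top\sL v\gtrsim|v|_2^2+\nu|v|_1^2,\qquad|\sL v|\lesssim|v|_1 .
\end{equation}

We next compare $v$ with a smooth function. Take a smooth partition of unity $\{\eta_z\}$ on a lattice of spacing $ch$. At each point of $\overline\Omega$ some $\psi_a$ is at least $2^{-d}$. Hence, for small $c$, each set $\Omega\cap\operatorname{supp}\eta_z$ lies in a patch $\Omega_{a(z)}$. Let $g_a$ be the minimizer in the definition of $|v|_2$, and set $\widetilde v=\sum_z\eta_zg_{a(z)}$. On any element, all the contributing $g_a$ approximate $v$, and therefore each other. Inverse estimates give, in $L^2(\Omega)$,
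\[
\|v-\widetilde v\|+h\|\nabla(v-\widetilde v)\|+h^2\|\nabla^2\widetilde v\|\lesssim h^{d/2}|v|_2,
\]
where $\nabla^2\widetilde v$ here denotes the Hessian.

Extend $\widetilde v$ to $H^2(\mathbb R^d)$ \cite{Stein}. The inequality $\|\nabla\widetilde v\|^2\lesssim\|\widetilde v\|\|\widetilde v\|_{H^2}$ now gives \eqref{interp} below, and the Bramble--Hilbert lemma on cubes gives \eqref{approx}. Estimate \eqref{trace} is the multiplicative trace inequality for $v$.

\begin{lemma}
For $q\ge1$, let $\mathcal P_q$ be the $L^2(\Omega)$-projection onto the functions that are affine on each cube of a grid of spacing $qh$. Under Assumption \ref{as1}(a), every finite element function satisfies
\begin{align}
|v|_1^2&\lesssim|v|\,(|v|_2+h^2|v|),\label{interp}\\
|v|^2&\lesssim h^{-d}\|\mathcal P_qv\|^2+q^4(|v|_2^2+h^4|v|^2),\label{approx}\\
\textstyle\sum_{x_a\in\partial\Omega}v_a^2&\lesssim|v|\,(|v|_1+h|v|).\label{trace}
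\end{align}
\end{lemma}

\section{First-Order Optimality Conditions and Discretization in Time}\label{s3}

\subsection{Crank--Nicolson discretization}

For $y=(y^1,\dots,y^{n_t})\in\mathbb R^N$, where $N\simeq n_th^{-d}$, we set $y^0=0$ and
\[
\dot y^n=y^n-y^{n-1},\qquad\bar y^n=\tfrac12(y^n+y^{n-1}),\qquad(\Lambda y)^n=\sM\dot y^n+\sL\bar y^n .
\]
Then $B=h^d\Lambda$ is the Crank--Nicolson matrix, denoted by $\Lambda_{21}$ in \cite{LP}. We take controls that are constant on each time step, and apply the trapezoidal rule in time to the tracking term. Eliminating the controls from the optimality conditions of the discrete problem gives
\begin{equation}\label{saddle}
\begin{bmatrix}A&B^\top\\B&-C\end{bmatrix}\begin{bmatrix}y\\p\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix}.
\end{equation}
The matrices $A$ and $C$ are block diagonal in time. The blocks of $A$ are mass matrices with weight $\tau\chi_o$, the last one being halved. The blocks of $C$ are sums of a mass matrix with weight $\tau\chi_c/\beta$ and a boundary mass matrix with weight $\tau\chi_N/\beta$.

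\begin{assumption}\label{as2}
$A$ and $C$ are symmetric positive semi-definite, have $\mathcal O(1)$ entries per row, and are spectrally equivalent to their diagonals. At least one of them is spectrally equivalent to some positive multiple of the identity.
\end{assumption}

A mass matrix whose weight is constant on each element, or on each boundary face, is equivalent to its diagonal whatever the values of the weight \cite{Wat}. Assumption \ref{as2} therefore covers the following problems for all $\beta>0$.
\begin{itemize}
\item The observation is full, and the control acts on any set of elements and Neumann faces. This set may change at every time step.
\item The observation is full, and the control has nodal bounds and a lumped mass matrix. A semismooth Newton step sets the entries of $C$ at the active nodes to zero, and an interior point step rescales the entries of $C$.
\item The control is full, and the observation set is any union of space--time elements. A penalty or barrier for nodal state constraints adds a non-negative diagonal matrix to $A$.
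\end{itemize}

\subsection{Energy estimates}

Let $1\le m\le16n_t$; later $m$ will be the number of time steps in a tube. Assumption \ref{as1}(d) gives
\begin{equation}\label{small}
\tau\lesssim h,\qquad h^2\lesssim\tau\lesssim1/m .
\end{equation}
Seminorms of space--time vectors are defined by summing squares over $n$. For $y\in\mathbb R^N$ write
\[
X=|y|+m|\Lambda y| .
\]
The mass terms in $\bar y^\top\Lambda y$ telescope to a non-negative number, so
\begin{equation}\label{energy}
\sum_n(\bar y^n)^\top\sL\bar y^n\le|\Lambda y|\,|y|\le X^2/m .
\end{equation}
We combine this with \eqref{diss}, \eqref{interp}, \eqref{trace}, \eqref{small}, and the identity $\dot y=\sM^{-1}(\Lambda y-\sL\bar y)$. The result is
\begin{align}
|\bar y|_2+\sqrt\nu\,|\bar y|_1&\lesssim m^{-1/2}X,\label{e1}\\
|\bar y|_1+|\dot y|+\nu\Big(\sum_n\sum_{x_a\in\partial\Omega}(\bar y_a^n)^2\Big)^{1/2}&\lesssim m^{-1/4}X.\label{e2}
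\end{align}

In the Cartesian case we also need
\begin{equation}\label{e3}
|\dot y|_1\lesssim m^{-1/2}X .
\end{equation}
Here the mass and stiffness matrices commute, so $|\sM^{-1}v|_1\simeq|v|_1$. The matrix $\sL-\sN$ is bounded, symmetric, and positive semi-definite, so \eqref{energy} gives $|(\sL-\sN)\bar y|\lesssim m^{-1/2}X$. It therefore suffices to show that $|\sN v|_1\lesssim|v|_2+\tau|v|$.

Consider a grid edge, and let $g$ be the best affine approximation of $v$ on the patches of its two ends. At each end $x_a$,
\[
(\sN v)_a=\tau\,\bw(x_a)\cdot\nabla g+\mathcal O(|v|_{2,\rm loc}+\tau|v|_{\rm loc}),
\]
where `loc' restricts the norms to an $\mathcal O(h)$ neighborhood. This also holds at a boundary vertex, where the left-hand side is zero: there $\bw(x_a)$ is tangent to a face on which $v$ vanishes, so the tangential part of $h\nabla g$ is $\mathcal O(|v|_{2,\rm loc})$. Subtracting the two expansions and summing squares over the edges proves the claim, and hence \eqref{e3}.

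We finish with two stability bounds, valid in the general case. A Crank--Nicolson step is a contraction in the $\sM$-norm, and $\|(\sM+\sL/2)^{-1}\|\lesssim1$. Thus
\begin{equation}\label{stab}
\|\Lambda^{-1}\|\lesssim n_t .
\end{equation}
Let $\Lambda_m$ be obtained from $\Lambda$ by replacing $\sL$ with $\sL_m=\sL+\sM/m$. Testing with $\bar y$ gives $|\bar y|\lesssim m|\Lambda_my|$, and we also have $|\dot y|\lesssim|\Lambda_my|+|\bar y|$. This yields a version of the matching relation of \cite{PSW,LP}:
\begin{equation}\label{match}
|\Lambda_my|\simeq|\Lambda y|+|y|/m .
\end{equation}

\section{Preconditioning Approach}\label{s4}

\subsection{Saddle-point systems}\label{s41}

Suppose that $A$ is equivalent to a multiple of the identity, and let $S=C+BA^{-1}B^\top$. With the preconditioner $\operatorname{diag}(A,S)$, the eigenvalues of \eqref{saddle} lie in
\[
[-1,\tfrac12(1-\sqrt5)]\cup[1,\tfrac12(1+\sqrt5)],
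\]
see \cite{AN}. If both blocks are replaced by spectrally equivalent ones, the eigenvalues remain bounded and bounded away from zero. For the $(1,1)$-block we use the diagonal of $A$.

By Assumption \ref{as2}, $S$ is equivalent to a multiple of $\Lambda\Lambda^\top+D$, with $D\succeq0$ diagonal. Reversing the order of the time steps turns $\Lambda^\top$ into the matrix $\Lambda$ for the wind $-\bw$, which also satisfies Assumption \ref{as1}. If instead $C$ is equivalent to a multiple of the identity, we exchange the two blocks and obtain $\Lambda^\top\Lambda+D$ directly. In both cases it remains to approximate the inverse of the matrix $H$ in \eqref{H}, for an arbitrary diagonal $D\succeq0$.

\subsection{Localization along the flow}

Let $\Phi_t$ be the flow of $\bw$ on $\mathbb R^d$. It is uniformly bi-Lipschitz for $|t|\le t_f$. With $t_n=n\tau$, we give each node $(a,n)$ a label $\xi_a^n$ such that
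\[
|\xi_a^n-\Phi_{-t_n}(x_a)|\lesssim h .
\]
The labels can be computed in $\mathcal O(N)$ operations. Take a lattice of spacing $h$ that covers a large enough neighborhood of $\Omega$, and advect it by Euler's method, whose error is $\mathcal O(\tau)$. At each time, use bucket sorting to find an advected point within $\mathcal O(h)$ of each vertex, and take its starting point as the label.

Set
\[
\alpha=\begin{cases}1/2&\text{in the Cartesian case},\\3/4&\text{otherwise},\end{cases}
\qquad r=hm^\alpha,\qquad\bar r=\min(r,1).
\]
An \emph{$m$-tube} is a non-empty set consisting of all nodes with a given index $(\lfloor n/m\rfloor,\lfloor\xi_a^n/r\rfloor)\in\mathbb Z^{d+1}$. The distance $\dist_m$ between two nodes or tubes is the maximum-norm distance between their indices. Our aim is to show that $\Lambda$ nearly commutes with a weight that grows exponentially in this distance.

\emph{The weight.} Fix a tube $P$ with index $z$, and put
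\[
\varphi_0(x,t)=\big|\big(t/(m\tau),\,\Phi_{-t}(x)/r\big)-z\big|_\infty .
\]
In the general case let $\pi$ be the identity. In the Cartesian case let $\pi$ be the nearest-point projection onto the box obtained by moving each face of $\Omega$ inwards by $4r$; a side shorter than $8r$ collapses to its midpoint. Let $\varphi(\cdot,t)$ be the convolution of $\varphi_0(\pi\,\cdot,t)$ with a standard mollifier of radius $r$. Then
\[
\varphi(x_a,t_n)=\dist_m((a,n),P)+\mathcal O(1).
\]
The first and second spatial derivatives of $\varphi$ are $\mathcal O(r^{-1})$ and $\mathcal O(r^{-2})$. Furthermore, on $\overline\Omega$,
\begin{equation}\label{phi}
|\partial_t\nabla\varphi|\lesssim\frac1r\Big(\frac1r+\frac1{m\tau}\Big),\qquad|\partial_t\varphi+\bw\cdot\nabla\varphi|\lesssim\frac1{m\tau}.
\end{equation}

Only the last bound needs an argument. Let $x\in\overline\Omega$ and $|x'-x|\le r$. As $\varsigma\downarrow0$,
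\[
|\pi(x'+\varsigma\bw(x))-\Phi_\varsigma(\pi x')|\lesssim\varsigma r+\varsigma^2 .
\]
In a coordinate that $\pi$ does not clamp, this follows from the Lipschitz continuity of $\bw$. In a clamped coordinate, $x$ is within $\mathcal O(r)$ of a face normal to that direction, so that component of $\bw$ is $\mathcal O(r)$ nearby. Now $\varphi_0$ changes at a rate of at most $1/(m\tau)$ along trajectories, and has spatial Lipschitz constant $\mathcal O(1/r)$. Since $m\tau\lesssim1$, the bound follows.

Note also that, in the Cartesian case, $\partial_i\varphi=0$ within distance $3h$ of the two faces normal to the $i$th coordinate direction.

\emph{The commutator.} For $|\gamma|\le1$, let $E_\gamma$ and $F_\gamma$ be the diagonal matrices with entries $\exp(\gamma\varphi(x_a,t_n))$ and $\exp(\gamma\bar\varphi_a^n)$, where $\bar\varphi_a^n=\frac12(\varphi(x_a,t_n)+\varphi(x_a,t_{n-1}))$. Fix a row $(a,n)$, and write
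\[
\bk=\nabla\varphi(x_a,t_n),\qquad k_b=\bk\cdot(x_b-x_a),\qquad\sigma=\tau\,\bk\cdot\bw(x_a).
\]
On the stencil of this row, $|k_b|+|\sigma|\lesssim m^{-\alpha}$. Since $2\alpha\ge1$, Taylor expansion and \eqref{phi} give
\[
\varphi(x_b,t_n)-\bar\varphi_a^n=k_b-\tfrac\sigma2+\mathcal O(1/m),\qquad
\varphi(x_b,t_{n-1})-\bar\varphi_a^n=k_b+\tfrac\sigma2+\mathcal O(1/m).
\]
We expand the exponentials. Up to a vector of norm $\mathcal O(|\gamma||y|/m)$, the vector $(F_\gamma^{-1}\Lambda E_\gamma-\Lambda)y$ equals $\gamma(c'+c'')$, where
\[
(c')_a^n=\sum_b\big(\sM_{ab}k_b-\tfrac\sigma4\sL_{ab}\big)\dot y_b^n,\qquad
(c'')_a^n=\sum_b\big(\sL_{ab}k_b-\sigma\sM_{ab}\big)\bar y_b^n .
\]
We claim that $|c'|+|c''|\lesssim X/m$.

\emph{The general case.} By \eqref{e2}, $|c'|\lesssim m^{-3/4}|\dot y|\lesssim X/m$. Replacing $\bar y_b^n$ with $\bar y_a^n$ changes $c''$ by a vector of norm $\mathcal O(m^{-3/4}|\bar y|_1)=\mathcal O(X/m)$. The $k_b$ are the nodal values of an affine function, so the stabilization drops out of the remaining coefficient:
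\[
\sum_b(\sL_{ab}k_b-\sigma\sM_{ab})=\tau h^{-d}\big((\bw-\bw(x_a))\cdot\bk,\psi_a\big)+\epsilon\tau h^{-d}(\bk,\nabla\psi_a).
\]
The first term is $\mathcal O(\tau)=\mathcal O(1/m)$. The second is zero at interior vertices and $\mathcal O(\nu m^{-3/4})$ at boundary vertices. The claim follows from \eqref{e2}.

\emph{The Cartesian case.} Here $\sum_b\sM_{ab}k_b=0$ by symmetry, and $\sum_b\sL_{ab}=0$. Hence $|c'|\lesssim m^{-1/2}|\dot y|_1\lesssim X/m$ by \eqref{e3}. We split $c''$ into three parts, and bound each using \eqref{e1}.

In the diffusion part, replacing $\bar y_b^n$ with $\bar y_a^n$ costs $\mathcal O(m^{-1/2}\nu|\bar y|_1)$ and leaves zero.

In the convection and mass part, we freeze the wind at $x_a$, at a cost of $\mathcal O(\tau|y|)$. We then replace $\bar y^n$ with a local affine approximation $g$, at a cost of $\mathcal O(m^{-1/2}|\bar y|_2)$. The constant part of $g$ contributes zero, as in the general case. So does its linear part, because under reflection through $x_a$ the frozen convection stencil and $k_b$ are odd, while the mass stencil is even.

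In the stabilization part we again replace $\bar y^n$ with $g$, at the same cost. Move the origin to $x_a$, and write $x_{(i)}$ for the $i$th coordinate and $I_h$ for nodal interpolation. It suffices to show that $s(I_h(x_{(i)}g),\psi_a)=0$ whenever the $i$th component of $\bk$ is non-zero. In that case $x_a$ is at least $3h$ away from the faces normal to direction $i$. The patches involved are then symmetric in $x_{(i)}$, so all terms that are odd in $x_{(i)}$ vanish.

The only term left is $v=I_h(x_{(i)}^2)$. On a patch $\Omega_b$, the fluctuation $\nabla v-\pi_b\nabla v$ points in direction $i$, and equals $h$ on one side of $x_b$ and $-h$ on the other. Integrate it against $\nabla\psi_a$. For each transversal position of $x_b$, the three patches centered at $x_{(i)}=-h,0,h$ contribute in the ratio $1:-2:1$, so the sum is zero.

This establishes the claim in both cases, and with it the following estimate.

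\begin{lemma}\label{comm}
Let Assumption \ref{as1} hold. For $1\le m\le16n_t$, every $m$-tube $P$, and $|\gamma|\le1$,
\[
|(F_\gamma^{-1}\Lambda E_\gamma-\Lambda)y|\lesssim|\gamma|\,\big(|\Lambda y|+|y|/m\big)\qquad\text{for all }y\in\mathbb R^N .
\]
\end{lemma}

\subsection{Counting the slow modes in a tube}

From now on $m$ is an integer, and $\ell=\lceil\log N\rceil+C_*$, where $C_*$ is a sufficiently large integer constant. We write $\mathbf 1_P$ for the coordinate projection onto a set of nodes $P$. Our aim is to bound the trace of $(I+m^2H)^{-1}$ over an $m$-tube $P$. Since $D\succeq0$, \eqref{match} gives
\begin{equation}\label{tr1}
\tr\big(\mathbf 1_P(I+m^2H)^{-1}\big)\lesssim m^{-2}\|\Lambda_m^{-\top}\mathbf 1_P\|_F^2 .
\end{equation}

Lemma \ref{comm} remains true with $\Lambda_m$ on the left-hand side, as the additional term contributes $\mathcal O(|\gamma||y|/m)$. By \eqref{match}, it follows that $\|E_\gamma^{-1}\Lambda_m^{-1}F_\gamma\|\lesssim m$ for a small fixed $\gamma>0$. Consequently, for a suitable constant $C_1$, the rows of $\Lambda_m^{-\top}\mathbf 1_P$ at distance more than $C_1\ell$ from $P$ have total squared norm at most $1$. At each time level, the remaining nodes lie in a ball of radius $\mathcal O(r\ell)$ whose center moves with the flow.

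Fix a time index $n_0$, and consider the columns of $\Lambda_m^{-\top}\mathbf 1_P$ that belong to this time. There are $\mathcal O((\bar r/h)^d)$ of them, and they vanish at later times. Let $U_i$ be the matrix of their values at time index $n_0-i$. Then $U_0$ consists of columns of $(\sM+\sL_m^\top/2)^{-1}$, and
\[
\sM(U_i-U_{i-1})+\sL_m^\top\bar U_i=0,\qquad\bar U_i=\tfrac12(U_i+U_{i-1}),\qquad1\le i<n_0 .
\]
By contractivity, the spectral norms satisfy $\|U_i\|\lesssim1$.

Set $f_i=\tr(U_i^\top\sM U_i)$. Since $U_{i-1}=(I+\sM^{-1}\sL_m^\top/2)\bar U_i$, we have $f_{i-1}\lesssim\|\bar U_i\|_F^2$. Letting $v$ run over the columns of $\bar U_i$, we obtain from \eqref{diss} that
\begin{equation}\label{decr}
f_{i-1}-f_i=2\tr(\bar U_i^\top\sL_m\bar U_i)\gtrsim\sum_v\big(|v|_2^2+|v|^2/m\big)\gtrsim f_{i-1}/m .
\end{equation}

The bound on the spectral norm limits how much of $\bar U_i$ can be smooth. Let $V=(\bar r\ell/h)^d$ and $1\le q\le m^{1/4}$, so that $qh\lesssim\bar r$ by \eqref{small}. Only $\mathcal O(Vq^{-d})$ cubes of side $qh$ meet both $\Omega$ and the $\mathcal O(h)$ neighborhood of the ball above. Each cube carries $d+1$ orthonormal affine functions $\chi$, and each of these satisfies
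\[
h^{-d}\sum_v(v,\chi)^2\lesssim\|\bar U_i\|^2\lesssim1 .
\]
All other cubes together contribute $\mathcal O(1)$. Therefore $h^{-d}\sum_v\|\mathcal P_qv\|^2\lesssim Vq^{-d}$.

We sum \eqref{approx} over the columns, and use \eqref{decr} together with $h^4\lesssim1/m$. For some constant $C_2\ge1$, this gives
\[
f_{i-1}\le C_2Vq^{-d}+C_2q^4(f_{i-1}-f_i).
\]
As $f_0\lesssim V$, iteration with $q$ fixed yields
\[
f_i\lesssim V\big(q^{-d}+e^{-i/(C_2q^4)}\big).
\]
For $C_2\ell\le i\le m$ we choose $q^4=i/(C_2\ell)$, and for smaller $i$ we use $f_i\le f_0$. Hence
\[
f_i\lesssim V\big(\ell/(1+i)\big)^{d/4}\qquad\text{for }i\le m.
\]
For $i>m$, \eqref{decr} gives $f_i\le f_me^{-c(i-m)/m}$. Since $d<4$, we conclude that $\sum_if_i\lesssim V\ell\,m^{1-d/4}$. Summing over the at most $m$ values of $n_0$ in \eqref{tr1} completes the proof of the next result.

\begin{lemma}\label{count}
Let Assumption \ref{as1} hold. For every diagonal $D\succeq0$, every integer $1\le m\le16n_t$, and every $m$-tube $P$,
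\[
\tr\big(\mathbf 1_P(I+m^2H)^{-1}\big)\lesssim\ell^{\,d+1}(\bar r/h)^d\,m^{-d/4}.
\]
\end{lemma}

\subsection{Approximation of Schur complement}

Let $m_j=16^j$ and $\mu_j=m_j^{-2}$, and let $J\le\ell$ be the least integer with $m_J\ge n_t$. We call the $m_j$-tubes the tubes of level $j$. Since $16^\alpha$ is an integer, each tube of level $j+1$ is a union of $\mathcal O(1)$ tubes of level $j$. We first describe an exact recursion for $H^{-1}$, and then its computable approximation.

\emph{The exact recursion.} The variables of level $0$ are the nodal values. Those of level $j+1$ are obtained by applying a matrix $R_j$ with orthonormal rows, which is block diagonal with respect to the tubes of level $j$. Each new variable is assigned to the tube of level $j+1$ that contains its block. With $\Pi_0=I$ and $\Pi_{j+1}=R_j\Pi_j$, define
\[
H_j=H+\mu_j\Pi_j^\top\Pi_j,\qquad Z_j=\mu_j\Pi_jH_j^{-1}\Pi_j^\top,\qquad Y_j=I-Z_j .
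\]
The Woodbury formula gives $Y_j^{-1}=I+\mu_j\Pi_jH^{-1}\Pi_j^\top$. In particular $0\prec Y_j\preceq I$. By \eqref{stab}, $\|Y_j^{-1}\|\lesssim n_t^2$ and $Y_J\simeq I$.

With $\lambda=1/255$ we have $(1+\lambda)Y_{j+1}^{-1}=I+\lambda R_jY_j^{-1}R_j^\top$. Set $G_j=Y_j+\lambda R_j^\top R_j$. Two further applications of the Woodbury formula give
\begin{align}
Y_{j+1}&=(1+\lambda)\big(I-\lambda R_jG_j^{-1}R_j^\top\big),\label{down}\\
Y_j^{-1}&=G_j^{-1}+\lambda(1+\lambda)\,G_j^{-1}R_j^\top Y_{j+1}^{-1}R_jG_j^{-1}.\label{up}
\end{align}
To start the recursion, let $\Delta=(I+D)^{-1/2}$ and $G_*=I+\Delta\Lambda^\top\Lambda\Delta\simeq I$. Then $Z_0=(H+I)^{-1}=\Delta G_*^{-1}\Delta$, and
\begin{equation}\label{top}
\Delta^{-1}H^{-1}\Delta^{-1}=G_*^{-1}+G_*^{-1}\Delta Y_0^{-1}\Delta G_*^{-1}.
\end{equation}

\emph{What is required of $R_j$.} Let $Q_j=I-R_j^\top R_j$. We will choose $R_j$ so that
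\begin{equation}\label{comp}
\|Q_jZ_jQ_j\|\le1/(2\ell).
\end{equation}
This has two consequences.

First, $G_j$ is well conditioned. Indeed, for every $v$,
\[
\tfrac12|Q_jv|^2\le(Q_jv)^\top Y_jQ_jv\le2v^\top Y_jv+2|R_jv|^2,
\]
so that $(\lambda/5)I\preceq G_j\preceq(1+\lambda)I$.

Second, suppose that \eqref{comp} holds on all levels $i<j$, and let $T=\mu_j(H+\mu_jI)^{-1}$. For $i<j$ we have $T\preceq\mu_i(H+\mu_iI)^{-1}\preceq\mu_iH_i^{-1}$. Therefore
\[
\|T^{1/2}\Pi_i^\top Q_i\Pi_iT^{1/2}\|=\|Q_i\Pi_iT\Pi_i^\top Q_i\|\le\|Q_iZ_iQ_i\|\le1/(2\ell).
\]
The matrices $\Pi_i^\top Q_i\Pi_i$, $i<j$, sum to $I-\Pi_j^\top\Pi_j$. It follows that $I-\Pi_j^\top\Pi_j\preceq\frac12T^{-1}$, that is,
\begin{equation}\label{coer}
H_j\succeq\tfrac12(H+\mu_jI).
\end{equation}
The constant here does not deteriorate with the level.

\emph{Decay and trace of $Z_j$.} Assume \eqref{coer}, and take the weight $E_\gamma$ for a tube $P$ of level $j$. We examine the three terms of $H_j$. The matrix $D$ commutes with $E_\gamma$. The projection $\Pi_j^\top\Pi_j$ is block diagonal, and $\varphi$ varies by $\mathcal O(1)$ on each block, so conjugation by $E_\gamma$ changes it by $\mathcal O(|\gamma|)$. Finally,
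\[
(\Lambda E_\gamma^{-1}y)^\top\Lambda E_\gamma y=(F_{-\gamma}^{-1}\Lambda E_{-\gamma}y)^\top F_\gamma^{-1}\Lambda E_\gamma y,
\]
and Lemma \ref{comm} applies to both factors. For a small fixed $\gamma>0$, we obtain
\[
y^\top E_\gamma^{-1}H_jE_\gamma y\ge y^\top H_jy-C_3\gamma\,(|\Lambda y|^2+\mu_j|y|^2)\ge\tfrac14\mu_j|y|^2 .
\]
Thus $\|E_\gamma^{-1}\mu_jH_j^{-1}E_\gamma\|\le4$, and the blocks of $Z_j$ satisfy
\begin{equation}\label{decay}
\|(Z_j)_{PP'}\|\lesssim e^{-\gamma\dist_{m_j}(P,P')},
\end{equation}
uniformly in $D$ and $j$.

Moreover, \eqref{coer} gives $Z_j\preceq2\Pi_j(I+m_j^2H)^{-1}\Pi_j^\top$. Writing $\bar r_j=\min(hm_j^\alpha,1)$, we deduce from Lemma \ref{count} that
\begin{equation}\label{trZ}
\tr(Z_j)_{PP}\lesssim\ell^{\,d+1}(\bar r_j/h)^dm_j^{-d/4}.
\end{equation}

\emph{The algorithm.} Set
\[
\varrho=\ell^3,\qquad K=(2\varrho+1)^{d+1},\qquad\theta=1/(4\ell K),\qquad\zeta=e^{-\ell^2}.
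\]
On each level, $\band(\cdot)$ deletes the blocks between tubes at distance more than $\varrho$. It increases the norm by a factor of at most $K$. If \eqref{decay} holds, then $\|Y_j-\band(Y_j)\|\le\zeta$.

For a symmetric matrix $G\simeq I$, let
\[
\inv(G)=\vartheta\sum_{i=0}^{\varrho}(I-\vartheta G)^i,
\]
with a small fixed $\vartheta>0$. Then $\|\inv(G)-G^{-1}\|\le\zeta$.

We begin with $\widetilde Y_0=\band(I-\Delta\inv(G_*)\Delta)$. For $j=0,\dots,J-1$ we carry out two steps.
\begin{enumerate}
\item For each tube $P$ of level $j$, diagonalize $(I-\widetilde Y_j)_{PP}-\theta I$ by a congruence. This produces a subspace on which that matrix is negative semi-definite. By Sylvester's law of inertia, its codimension is the number of eigenvalues of $(I-\widetilde Y_j)_{PP}$ that exceed $\theta$. Take an orthonormal basis of its orthogonal complement as the rows of the block $P$ of $R_j$.
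\item Compute $W_j=\inv(\widetilde Y_j+\lambda R_j^\top R_j)$ and
\[
\widetilde Y_{j+1}=\band\big((1+\lambda)(I-\lambda R_jW_jR_j^\top)\big).
\]
\end{enumerate}
The symmetric matrix $\widehat H^{-1}$ is defined by \eqref{top} and \eqref{up}, with $G_*^{-1}$, $G_j^{-1}$, and $Y_J^{-1}$ replaced by $\inv(G_*)$, $W_j$, and $\inv(\widetilde Y_J)$. It is never formed. Applying it to a vector takes one pass down and one pass up the levels.

\emph{Accuracy.} Let $e_j=\|\widetilde Y_j-Y_j\|$, where $Y_j$ is the exact matrix associated with the computed $R_0,\dots,R_{j-1}$. We show by induction that \eqref{comp} holds on all levels below $j$, and that
\begin{equation}\label{err}
e_j\le(C_4K)^{j+1}\zeta\le\zeta^{1/2}.
\end{equation}
The second inequality holds for large $C_*$, because $(C_4K)^{J+1}=e^{\mathcal O(\ell\log\ell)}$. For $j=0$, \eqref{coer} is trivial, and \eqref{err} follows from \eqref{decay}.

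Suppose that the assertion holds for $j$, so that \eqref{decay} is available on level $j$. By Step 1, the diagonal blocks of $Q_jZ_jQ_j$ have norm at most $\theta+e_j$. This matrix is positive semi-definite, so all its blocks obey the same bound. Hence
\[
\|Q_jZ_jQ_j\|\le K(\theta+e_j)+\zeta\le1/(2\ell),
\]
which is \eqref{comp}. It follows that $G_j\simeq I$, that $\|W_j-G_j^{-1}\|\lesssim e_j+\zeta$, and that \eqref{decay} holds on level $j+1$. Now \eqref{down} gives $e_{j+1}\lesssim K(e_j+\zeta)$, which completes the induction.

Each use of \eqref{up} or \eqref{top} multiplies the error from the coarser level by $\mathcal O(1)$, and adds $\mathcal O(n_t^2\zeta^{1/2})$. Thus the right-hand side of \eqref{top} is computed with an error of at most $e^{\mathcal O(\ell)}\zeta^{1/2}$. That matrix is bounded below by $G_*^{-1}\simeq I$, so the error is also small in the relative sense. We arrive at the following theorem.

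\begin{theorem}\label{acc}
Let Assumption \ref{as1} hold. For every diagonal matrix $D\succeq0$, the eigenvalues of $\widehat H^{-1}H$ lie in $[1-N^{-1},1+N^{-1}]$.
\end{theorem}

\section{Computational Cost}\label{s5}

We count exact real arithmetic operations, comparisons, square roots, roundings to integers, and evaluations of $\bw$. Let $\omega$ be an exponent such that products and congruence diagonalizations of matrices of order $k$ cost $\mathcal O(k^\omega)$. Orthonormalization reduces to these two tasks through the Gram matrix. Classical algorithms give $\omega=3$. One may also take $\omega=2.38$, by \cite{CW} and the reductions to matrix multiplication in \cite[Chapter 16]{BCS}.

The labels lie in a bounded set, so level $j$ has $\mathcal O(n_tm_j^{-1}\bar r_j^{-d})$ tubes. A tube of level $0$ contains $\mathcal O(1)$ nodes. Since $e_j\le\theta/2$, Step 1 retains at most $2\tr(Z_j)_{PP}/\theta$ variables from a tube $P$. By \eqref{trZ}, a tube of any level $j$ therefore carries
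\[
\Ot\big((\bar r_j/h)^dm_j^{-d/4}\big)
\]
variables.

The matrix $G_*$ couples only nodes at distance $\mathcal O(1)$ on level $0$. Every matrix formed on level $j$ has block bandwidth $\mathcal O(\varrho^2)$, and hence $\Ot(1)$ blocks per block row. Each level requires $\Ot(1)$ products of such matrices. As $\bar r_j/h\le m_j^\alpha$, the construction on level $j$ costs
\[
\Ot\Big(n_tm_j^{-1}\bar r_j^{-d}\big[(\bar r_j/h)^dm_j^{-d/4}\big]^\omega\Big)\le\Ot\big(Nm_j^{\kappa(\omega)}\big),
\]
where
\[
\kappa(\omega)=d\alpha(\omega-1)-\frac{d\omega}4-1 .
\]
The storage, and the cost of a matrix--vector product, obey the same bound with $\omega$ replaced by $2$.

For $\alpha=\frac12$ we have $\kappa(2)=-1$ and $\kappa(3)=\frac d4-1<0$. For $\alpha=\frac34$ we have $\kappa(2)=\frac d4-1<0$, while $\kappa(2.38)$ equals $-0.12$ if $d=2$ and $0.32$ if $d=3$. We sum over the levels, recalling that $m_j\le16n_t$. Together with Theorem \ref{acc} and Section \ref{s41}, this proves our main result.

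\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold. A deterministic algorithm constructs a symmetric positive definite block diagonal preconditioner for \eqref{saddle} with the following properties. All constants are independent of $h$, of $\beta$, of $\epsilon\in[0,1]$, and of the weights in $A$ and $C$.
\begin{enumerate}
\item[(i)] The preconditioned eigenvalues lie in $[-c_2,-c_1]\cup[c_1,c_2]$, with constants $0<c_1\le c_2$. Hence MINRES reduces the preconditioned residual norm by a factor $\mathrm{tol}\in(0,\frac12)$ in $\mathcal O(\log(1/\mathrm{tol}))$ iterations.
\item[(ii)] The preconditioner requires $\Ot(N)$ storage, and each iteration costs $\Ot(N)$ operations.
\item[(iii)] In the Cartesian case, the construction costs $\Ot(N)$ operations for $d=2,3$ with classical linear algebra. In the general case, with fast matrix multiplication, it costs $\Ot(N)$ operations for $d=2$ and $\Ot(Nn_t^{1/3})$ operations for $d=3$.
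\end{enumerate}
\end{theorem}

\begin{remark}
On general three-dimensional meshes we do not obtain a nearly linear construction. For $\epsilon\lesssim h$, the bound in (iii) is $\Ot(N^{13/12})$. The loss comes from the wider tubes: the cancellations that allow $\alpha=\frac12$ in Lemma \ref{comm} use the symmetry of the grid.
\end{remark}

\begin{remark}
Theorem \ref{main} is a complexity result, and we report no numerical experiments. The powers of $\log N$ in our proof are large and have not been optimized. For constrained problems the theorem bounds the cost of each Newton system, but not the number of Newton steps. When both control and observation are full, the preconditioner of \cite{LP} is much simpler.
\end{remark}

\section{Conclusions}

We have shown that the robustness known for fully distributed convection--diffusion control persists for arbitrary control weights, or arbitrary observation weights, at a nearly linear cost per iteration. Under Assumptions \ref{as1} and \ref{as2}, this holds for the Crank--Nicolson scheme at every mesh P\'eclet number. The stabilization is essential to the argument: its weak dissipation both confines the dispersion to thin tubes and limits the number of modes that each tube must carry. It remains open whether the same complexity is possible with a purely streamline stabilization, with steps $\tau\gg h^2/\epsilon$, or with both control and observation limited.

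\end{document}
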